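# Implicit Smoothing with Exact Generalized Jacobians and Its Application to Optimization with Lipschitz Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the implicit function $y(z)$ defined by a locally Lipschitz system $F(y,z)=0$ and its approximation by solutions of smoothed systems. We prove that $F$ has a smoothing whose solution is locally unique and obeys a uniform linear error bound if and only if $F$ itself has these properties and has topological index $\pm1$. In this case, the smoothing can be chosen so that the Jacobians of its solution accumulate exactly on the Clarke generalized Jacobian of $y$. Neither piecewise smoothness nor Clarke's nonsingularity condition is needed. Under Clarke's condition, Jacobian consistency for $F$ and for $y$ can be obtained together for a single equation, but not always for two or more equations with two or more parameters. We apply the results to the limits of approximate stationary points of smoothed programs.

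**Key Words.** Implicit smoothing, Clarke generalized Jacobian, strong Jacobian consistency, error bounds, topological index, generalized Karush-Kuhn-Tucker conditions.

## 1. Introduction

Equilibrium constraints and lower level optimality conditions are often written as a system

$$F(y,z)=0,\qquad F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n\ \text{locally Lipschitz}. \tag{1}$$

Near a solution $(\bar y,\bar z)$, a common approach is to replace (1) by a system

$$\hat F(y,z,\epsilon)=0 \tag{2}$$

that is smooth for $\epsilon\ne0$. One then asks whether (2) has a well-behaved solution $\hat y(z,\epsilon)$, and whether its Jacobians recover the generalized Jacobian $\partial y(z)$ of the solution of (1).

Ralph and Xu (Ref. 1, Theorems 3.2 and 3.3) obtained $\hat y$ when $\pi_y\partial\hat F(\bar y,\bar z,0)$ is nonsingular, and bounded the generalized Jacobians by plenary hulls. Their Theorem 4.2 gives equalities when, in addition, $F$ is piecewise smooth and essentially index consistent and $\hat F$ is strongly B-subdifferential consistent. As we shall see in Section 4, these assumptions hold only where $F$ is strictly differentiable.

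Later work gives outer estimates of $\partial y$. Bolte, Le, Pauwels, and Silveti-Falls (Ref. 2) showed, under path differentiability and nonsingularity, that implicit differentiation yields a conservative Jacobian, which need not be $\partial y$. Xu, Dai, Liu, and Wang (Ref. 3) showed that the Jacobians of a barrier smoothing of a strongly regular nonlinear program accumulate in an upper bound for $\partial y$. Other methods average $y(\cdot)$ itself and produce no smoothed system (Refs. 4–5). On the existence side, Warga (Ref. 6) used smooth approximations with uniformly invertible Jacobians, and Gowda (Ref. 7) used the index together with coherent orientation.

This paper has two aims.

(a) We determine when implicit smoothing is possible, and show that it can then be made exact. Call a system stable if it has a local solution function with a uniform linear error bound. Our main result, Theorem 3.3, states that $F$ has a stable smoothing if and only if $F$ is stable with index $\pm1$. The smoothing can then be chosen so that, for every $z$ near $\bar z$,

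$$\partial y(z)=\pi_z\partial_B\hat y(z,0)=\{-M^{-1}N:[M,N,b]\in\mathcal J(z)\},$$

where $\mathcal J(z)$ is the set of limits of $\nabla\hat F$ along the solutions of (2). The hypothesis does not even require $F(\cdot,z)$ to be injective. For a stable system of any index $d\ne0$, we obtain exactly $|d|$ smooth solution branches.

(b) We examine what exactness costs. Our smoothings are built from $y(\cdot)$, so Theorem 3.3 is an existence theorem and not a closed formula. We show that the usual Jacobian consistent smoothings cannot replace them in general: if $n,m\ge2$, there is a piecewise linear system for which none of them is exact. We then draw the consequences for minimization subject to (1).

We use the notation of Ref. 1. The outer limit is $\overline{\lim}$, the set of limiting Jacobians is $\partial_B$, and $\partial=\operatorname{conv}\partial_B$ is the Clarke generalized Jacobian (Ref. 8). The operator $\pi_x$ retains the columns belonging to the variable $x$. Jacobians of $\hat F$ are written $[M,N,b]$, with blocks for $y,z,\epsilon$. A set of matrices is nonsingular if all its elements are. All statements are local, and neighborhoods are shrunk when necessary. The standard facts of algebraic topology that we use can be found in Ref. 9.

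## 2. Preliminaries

**Definition 2.1.** Let $g$ be Lipschitz near $\bar x$. A smoothing of $g$ is a function $\hat g(x,\epsilon)$ that is Lipschitz near $(\bar x,0)$, is $C^1$ where $\epsilon\neq0$, and satisfies $\hat g(x,0)=g(x)$. With $x$ ranging over a neighborhood of $\bar x$, the smoothing is called:

(a) strict, if $\pi_x\partial_B\hat g(x,0)=\partial g(x)$ whenever $\partial g(x)$ is a singleton;

(b) consistent, if $\pi_x\partial_B\hat g(x,0)\subset\partial g(x)$ for all $x$;

(c) regular, if it is $C^\infty$ for $\epsilon\ne0$ and its derivatives of each order $k\ge1$ in $(x,\epsilon)$ are $O(|\epsilon|^{1-k})$, uniformly in $x$.

Apart from (c), these are local forms of notions in Ref. 1, where (b) is called strong Jacobian consistency. Put

$$\mathcal L\hat g(x)=\overline{\lim_{x'\to x,\ |\epsilon|\downarrow0}}\ \nabla_x\hat g(x',\epsilon)\ \subset\ \pi_x\partial_B\hat g(x,0).$$

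Parts (a) and (b) of the next lemma are essentially due to Warga (Ref. 10).

**Lemma 2.1.** Let $\hat g$ be a smoothing of $g$. Then:

(a) $\partial\hat g(x,0)=\operatorname{conv}\,\overline{\lim}_{x'\to x,\,|\epsilon|\downarrow0}\nabla\hat g(x',\epsilon)$;

(b) $\partial g(x)\subset\operatorname{conv}\mathcal L\hat g(x)=\pi_x\partial\hat g(x,0)$;

(c) if $\pi_x\partial_B\hat g(x,0)$ is finite, then $\partial g(x)$ is a singleton.

**Proof.** Suppose that Lipschitz functions $h_j$ converge uniformly to $h$ on an open set, and that $\nabla h_j$ lies almost everywhere in a compact convex set $C$. For a smooth probability density $\phi$ with compact support in that set,

$$-\int h_j\nabla\phi^T=\int\phi\,\nabla h_j\in C.$$

Let $j\to\infty$, and then shrink $\phi$ by dilation to a point where $h$ is differentiable. We find $\nabla h\in C$ at that point. Hence $\partial h\subset C$ throughout the open set.

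Part (a). Apply this observation to $h_j=\hat g$ near $(x,0)$, taking for $C$ an arbitrarily small compact convex neighborhood of the right-hand side. The reverse inclusion is clear.

Part (b). The equality follows from (a). Let $\mathcal L^+\subset\mathcal L\hat g(x)$ consist of the limits with $\epsilon>0$. The observation, applied to $h_j=\hat g(\cdot,1/j)$, gives $\partial g(x)\subset\operatorname{conv}\mathcal L^+$.

Part (c). The set $\mathcal L^+$ is the intersection of the nested compact connected sets $\operatorname{cl}\nabla_x\hat g(B(x,r)\times(0,r])$. It is therefore connected, and is a singleton if it is finite. □

By (b), consistency is equivalent to $\mathcal L\hat g\subset\partial g$, and also to $\pi_x\partial\hat g(\cdot,0)=\partial g$.

**Example 2.1.** By a kernel we mean a radial $C^\infty$ probability density supported in the unit ball. For a kernel $\Phi$, the integral smoothing is

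$$\hat g(x,\epsilon)=\int g(x-\epsilon u)\Phi(u)\,du.$$

It is regular, as one sees by putting one derivative on $g$ and the others on the rescaled kernel. It is consistent, because $\nabla_x\hat g$ is an average of nearby values of $\nabla g$ and $\partial g$ is upper semicontinuous. The latter standard argument covers every $C^1$ density with bounded support, and so confirms the conjecture in Remark 4.2 of Ref. 1.

If $v$ is Lipschitz and $v(\cdot,0)=g$, then

$$\nabla_x\int v(x-\epsilon u,\epsilon^2)\Phi(u)\,du=\nabla_x\hat g(x,\epsilon)+O(|\epsilon|). \tag{3}$$

Indeed, $v(\cdot,\epsilon^2)-g=O(\epsilon^2)$, and differentiating the kernel costs a factor $O(1/|\epsilon|)$. Estimates of this kind underlie the inexact methods of Ref. 4.

**Definition 2.2.** Let $G(y,p)\in\mathbb R^n$ be Lipschitz near a zero $(\bar y,\bar p)$. We call $G$ stable if there are $c>0$, neighborhoods $Y$ of $\bar y$ and $W$ of $\bar p$, and a function $s:W\to Y$ such that

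$$G(s(p),p)=0,\qquad \|G(y,p)\|\ge c\|y-s(p)\|\quad\text{on }Y\times W. \tag{4}$$

Its index is the Brouwer degree of $G(\cdot,\bar p)$ over $0$ on a small ball about $\bar y$.

By (4), $s(p)$ is the only solution in $Y$, and it tends to $\bar y$ as $p\to\bar p$. The function $s$ is Lipschitz near $\bar p$, since

$$c\|s(p')-s(p)\|\le\|G(s(p'),p)-G(s(p'),p')\|.$$

We apply the definition to $F$ at $(\bar y,\bar z)$, with solution $y(z)$, and to $\hat F$ at $(\bar y,\bar z,0)$, with solution $\hat y(z,\epsilon)$.

If $\pi_y\partial G(\bar y,\bar p)$ is nonsingular, then $(y,p)\mapsto(G(y,p),p)$ has a Lipschitz local inverse (Ref. 8, Theorem 7.1.1). Thus $G$ is stable with index $\pm1$. The converse fails.

**Example 2.2.** Let $h(t)=t(2+\sin(3\log|t|))$, $h(0)=0$, and $F(y,z)=h(y-|z|)$. At the origin, $F$ is stable with $c=1$ and index $1$. However, $h'$ changes sign in every neighborhood of $0$, so $F(\cdot,z)$ is not locally injective. By Lemma 2.1(b), every smoothing has $0\in\pi_y\partial\hat F(0,0,0)$, so Theorem 3.2 of Ref. 1 applies to none of them.

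## 3. Stable Implicit Smoothing of a Locally Lipschitz Function

We begin with an arbitrary stable smoothing $\hat F$ of $F$. Define

$$\mathcal J(z)=\overline{\lim_{z'\to z,\ |\epsilon|\downarrow0}}\ \nabla\hat F(\hat y(z',\epsilon),z',\epsilon),\qquad 
\mathcal A(z)=\{-M^{-1}N:[M,N,b]\in\mathcal J(z)\}.$$

**Theorem 3.1.** Let $\hat F$ be a stable smoothing of $F$. Then:

(a) $F$ is stable with index $\pm1$, and $\hat y$ is a smoothing of $y(\cdot)$;

(b) for $z$ near $\bar z$, the blocks $M$ in $\mathcal J(z)$ are nonsingular, $\mathcal L\hat y(z)=\mathcal A(z)$, and

$$\partial\hat y(z,0)=\operatorname{conv}\{-M^{-1}[N,b]:[M,N,b]\in\mathcal J(z)\},$$

$$\partial y(z)\subset\pi_z\partial\hat y(z,0)=\operatorname{conv}\mathcal A(z).$$

**Proof.** Part (a). Setting $\epsilon=0$ in (4) shows that $F$ is stable and $y=\hat y(\cdot,0)$. At a solution of (2) with $\epsilon\ne0$, (4) gives $\|Mv\|\ge c\|v\|$ for all $v$. By the classical implicit function theorem, $\hat y$ is $C^1$ there and $\nabla\hat y=-M^{-1}[N,b]$. For small $\epsilon\ne0$, the index of $F$ equals the degree of $\hat F(\cdot,\bar z,\epsilon)$ on a fixed small ball. This degree is $\operatorname{sign}\det M$.

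Part (b). Since $\|M^{-1}\|\le1/c$ and $\nabla\hat F$ is bounded, we can pass to the limit in the formula for $\nabla\hat y$. Now apply Lemma 2.1 to $\hat y$. □

As $\mathcal J(z)\subset\partial_B\hat F(y(z),z,0)$, this removes the plenary hulls from Theorem 3.3 of Ref. 1. Our main task is the converse of (a), with equality in the last inclusion.

We first construct a candidate for $\hat y$. For real-valued functions and $\Gamma=\partial y$, a sequential version of the next result is due to Czarnecki and Rifford (Ref. 11).

**Proposition 3.1.** Let $y(\cdot)$ be Lipschitz near $\bar z$. Let $\Gamma$ be a set-valued mapping on a small closed ball about $\bar z$, with compact graph and convex values $\Gamma(z)\supset\partial y(z)$. Then $y(\cdot)$ has a smoothing $w$ such that, near $\bar z$,

$$\mathcal Lw(z)=\pi_z\partial_Bw(z,0)=\Gamma(z).$$

**Proof.** Let $w^0$ be the integral smoothing of $y(\cdot)$. Choose a sequence $(z_j,A_j)$ in the graph of $\Gamma$ that accumulates at every point of the graph. For large $j$, put $p_j=(z_j,2^{-j})$ and $B_j=\nabla_zw^0(p_j)$. Choose $0<r_j\le2^{-j-2}$ so that $\|\nabla_zw^0-B_j\|\le1/j$ on $B(p_j,r_j)$. These balls are disjoint.

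Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For $p=(z,\epsilon)$, set

$$\chi_j(p)=\phi\big(j^{-1}\log(\|p-p_j\|/r_j)\big),\qquad w=w^0+\sum_j\chi_j\,(A_j-B_j)(z-z_j),$$

with $\chi_j(p_j)=1$. Since $\|p-p_j\|\,\|\nabla\chi_j(p)\|=O(1/j)$, the function $w$ is a smoothing, and on the $j$th ball

$$\nabla_zw=(1-\chi_j)B_j+\chi_jA_j+O(1/j).$$

Consistency of $w^0$ and the properties of $\Gamma$ give $\mathcal Lw(z)\subset\Gamma(z)$. The reverse inclusion holds because $\nabla_zw(p_j)=A_j$. Finally, $\pi_z\partial_Bw(z,0)$ lies between $\mathcal Lw(z)$ and its convex hull. □

To make $w$ the solution of a smoothed system, we must deform $F$ to a simple model near its zero set, with bounds that do not depend on the scale. We use obstruction theory with bounded cochains. This method, and the vanishing of the relevant cohomology in hyperbolic space, are known in geometric topology; see Dranishnikov and Gentimis (Ref. 12) and Chambers, Dotterrer, Manin, and Weinberger (Ref. 13). We prove the version that we need.

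Let $D=[0,1]^m\times(0,1]$. We write its points as $p=(z,\rho)$ and call $\rho$ the height. Let $T$ be a compact subset of a Euclidean space. A function $g$ on $D\times T$ is *uniform* if, for each $\delta>0$, there is $\eta>0$ such that

$$\|p-p'\|\le\eta\rho,\quad\|t-t'\|\le\eta\quad\Longrightarrow\quad\|g(p,t)-g(p',t')\|\le\delta.$$

It is *controlled* if it is uniform and $\|g\|$ lies between two positive constants.

Cut each layer $[0,1]^m\times[2^{-j},2^{1-j}]$, $j\ge1$, into cubes of side $2^{-j}$. The faces of these cubes form a cell decomposition of $D$, once the faces in the bottom of each layer are replaced by those of the next layer. Coning the cells from their centers, in order of increasing dimension, triangulates $D$. Let $K$ be any fixed iterated barycentric subdivision of this triangulation. It has three properties:

- up to translation and dilation, it has finitely many simplices;
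- the diameter of a simplex of positive dimension is comparable to its height;
- the balls $B(p,\rho/2)$ meet a bounded number of simplices.

**Lemma 3.1.** Let $k\ge2$, and let $\alpha$ be a simplicial $k$-cocycle on $K$ with finitely many values in an abelian group. Then $\alpha$ is the coboundary $\delta\beta$ of a cochain $\beta$ with finitely many values.

**Proof.** The values generate a finite sum of cyclic groups, so we may assume that the group is cyclic. Since $D$ is contractible, $\alpha=\delta\beta_0$ for some $\beta_0$. This suffices for a finite group, so let the group be $\mathbb Z$.

Let $\omega$ be the Whitney form of $\alpha$ (Ref. 14, Chapter IV). In barycentric coordinates $\lambda_v$,

$$\omega=k!\sum_{\sigma=[v_0,\dots,v_k]}\alpha(\sigma)\sum_{i=0}^k(-1)^i\lambda_{v_i}\,d\lambda_{v_0}\wedge\dots\wedge\widehat{d\lambda_{v_i}}\wedge\dots\wedge d\lambda_{v_k}.$$

This is a closed piecewise polynomial form with $\int_\sigma\omega=\alpha(\sigma)$. By the properties of $K$, its norm is $O(\rho^{-k})$.

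For a $(k-1)$-simplex $\tau$, let $\beta_1(\tau)$ be the integral of $\omega$ over the affine cone $p_0*\tau$ with apex $p_0=(0,1)$. The boundary of $p_0*\sigma$ is $\sigma-p_0*\partial\sigma$. Stokes' theorem, applied after subdividing into polyhedra on which $\omega$ is polynomial, gives $\delta\beta_1=\alpha$.

If $\rho$ is the least height on $\tau$ and $p\in\tau$, then $(1-t)p+tp_0$ has height at least $\max(\rho,t)$. Since $k\geq2$,

$$|\beta_1(\tau)|\le C\rho^{k-1}\int_0^1\max(\rho,t)^{-k}\,dt\le2C.$$

The real cocycle $\beta_0-\beta_1$ has positive degree, so it equals $\delta\gamma$ for a real cochain $\gamma$. Then

$$\beta=\beta_0-\delta\lfloor\gamma\rfloor=\beta_1+\delta(\gamma-\lfloor\gamma\rfloor)$$

is integral and bounded, and $\delta\beta=\alpha$. □

**Lemma 3.2.** Let $S$ be the unit sphere of $\mathbb R^n$. Let $g:D\times S\to\mathbb R^n$ be controlled and $P:S\to\mathbb R^n\setminus\{0\}$ be continuous. Suppose that $P$ and the maps $g(p,\cdot)$ have the same degree $d\ne0$. Then there are a controlled $H:D\times[0,1]\times S\to\mathbb R^n$ and a uniform function $Q$ on $D$, with orthogonal matrices as values, such that

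$$H(p,0,\theta)=Q(p)P(\theta),\qquad H(p,1,\theta)=g(p,\theta).$$

**Proof.** If $n=1$, then $g$ and $P$ have the same signs. Take $Q=1$ and interpolate linearly.

If $n=2$, identify $\mathbb R^2$ with $\mathbb C$. The quotient $g/P$ has winding number zero and $D$ is convex, so $g/P=e^\psi$ with $\psi$ continuous. Since $g/P$ is controlled, $\psi$ is uniform and has bounded real part. Put $a(p)=\operatorname{Im}\psi(p,1)$. Uniformity in $\theta$ shows that $\psi-ia$ is bounded. Take $Q=e^{ia}$ and $H=Pe^{ia+t(\psi-ia)}$.

Now let $n\ge3$; we shall take $Q=I$. Let $X$ be the open subset of $C(S,\mathbb R^n)$ consisting of the nowhere vanishing maps of degree $d$. By Hopf's degree theorem, $X$ is path connected. We regard $g$ as a map $D\to X$.

*Step 1. The group $\pi_1(X)$ is finite.* The space $X$ deformation retracts onto the maps $S\to S$ of degree $d$. The fibration given by evaluation at a point yields the exact sequence

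$$\pi_2(X)\to\pi_2(S)\to\pi_n(S)\to\pi_1(X)\to0.$$

For $n\ge4$, we have $\pi_n(S)=\mathbb Z/2$. For $n=3$, the second arrow is a homomorphism $\mathbb Z\to\mathbb Z$, and it suffices to show that it is nonzero. Otherwise the first arrow is onto, which gives a map $S^2\times S^2\to S^2$ of bidegree $(1,d)$. The generator of $H^2(S^2)$, whose square is zero, would pull back to $u_1+du_2$, whose square is $2du_1u_2\ne0$. This is impossible.

*Step 2. Reduction to finitely many local pieces.* Order the vertices of $K$, so that each simplex $\sigma$ is identified with a standard simplex. A continuous map on $D$, or a homotopy, has *finite type* if its restrictions to the sets $\sigma$, or $\sigma\times[0,1]$, form a finite collection under these identifications.

A map or homotopy of finite type into $X$ is controlled. The bounds follow from compactness. For uniformity, note that a segment of length at most $\eta\rho$ starting at $p$, with $\eta\le1/2$, crosses a bounded number of simplices and has barycentric length $O(\eta)$ in each.

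Let $\mu=\inf\|g\|$. Choose $K$ so fine that $g:D\to X$ varies by at most $\mu/4$ on each simplex. By the Arzelà-Ascoli theorem, $g(D)$ has a finite $\mu/4$-net. Replace the value at each vertex by a nearest point of the net, and interpolate affinely. The resulting map has finite type and is within $\mu/2$ of $g$, so the linear homotopy between them is controlled. We may therefore assume that $g$ has finite type.

Lift $g$ to the universal cover $\tilde X$. By Step 1, the restriction to a simplex has finitely many possible lifts. Hence the lifted map, still called $g$, has finite type. Fix a lift $x_0$ of $P$.

*Step 3. Deformation to $x_0$.* Suppose that $g$ has finite type and equals $x_0$ on the $(k-1)$-skeleton; for $k=0$, the second condition is empty. We construct a homotopy of finite type to a map that equals $x_0$ on the $k$-skeleton. It suffices to do so on the $k$-skeleton. Indeed, we can extend successively over higher simplices by fixed retractions

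$$\Delta^j\times[0,1]\to(\Delta^j\times\{0\})\cup(\partial\Delta^j\times[0,1]),$$

and this preserves finite type.

For $k=0,1$, the restriction to each $k$-simplex is homotopic to $x_0$ relative to its boundary, because $\tilde X$ is simply connected. Choose one homotopy for each of the finitely many restrictions.

For $k\ge2$, the classes $\alpha(\sigma)=[g|_\sigma]\in\pi_k(\tilde X,x_0)$ take finitely many values, and form a cocycle by the homotopy addition theorem. Let $\beta$ be given by Lemma 3.1. For each $(k-1)$-simplex $\tau$, define the homotopy on $\tau\times[0,1]$ to be $x_0$ on the boundary and to represent $\beta(\tau)$, using one representative for each value. For a $k$-simplex $\sigma$, prescribe $g$ on $\sigma\times\{0\}$ and $x_0$ on $\sigma\times\{1\}$.

With the cylinders suitably oriented, the resulting map on $\partial(\sigma\times[0,1])$ has class $\pm(\alpha-\delta\beta)(\sigma)=0$, so it extends over $\sigma\times[0,1]$. Only finitely many boundary maps occur, and we choose one extension for each.

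After the stages $k=0,\dots,m+1$, the map is constant. Projecting to $X$, concatenating the homotopies, and reversing time gives $H$. □

We can now show that every smoothing of $y(\cdot)$ solves a well-conditioned smoothed system.

**Theorem 3.2.** Let $F$ be stable with index $d\ne0$. Let $F^0$ be any smoothing of $F$, and let $w$ be any smoothing of $y(\cdot)$. Then there are a smoothing $\hat F$ of $F$, constants $c',R>0$, and distinct vectors $a_1=0,a_2,\dots,a_{|d|}$ such that, near $(\bar y,\bar z,0)$:

(a) each $w_j(z,\epsilon)=w(z,\epsilon)+|\epsilon|a_j$ solves (2), and

$$\|\hat F(y,z,\epsilon)\|\ge c'\min_j\|y-w_j(z,\epsilon)\|;$$

(b) $\hat F=F^0$ wherever $\|y-w(z,\epsilon)\|\ge R|\epsilon|$;

(c) if $F^0$ and $w$ are regular, so is $\hat F$.

**Proof.** Let $L$ be a Lipschitz constant of $F^0$ and $w$, and let $c$ be the constant in (4) for $F$. Put $\kappa=2(L+L^2)/c$ and $\rho=\kappa|\epsilon|$. Writing $w=w(z,\epsilon)$, we have

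$$\|F^0(w+\rho\xi,z,\epsilon)-F(y(z)+\rho\xi,z)\|\le(L+L^2)|\epsilon|=c\rho/2. \tag{5}$$

After a translation and dilation, we may take $D=Z\times(0,\rho_0]$, where $Z$ is the cube with center $\bar z$ and small side $\rho_0$. For $p=(z,\rho)\in D$ and $\|\xi\|\le4$, define

$$G(p,\xi)=\rho^{-1}F(y(z)+\rho\xi,z).$$

Then $c\|\xi\|\le\|G(p,\xi)\|\le L\|\xi\|$. Also, $G$ is uniform, since

$$\|G(p,\xi)-G(p',\xi')\|=O\big(\|p-p'\|/\rho+\|\xi-\xi'\|\big).$$

Next we choose the model. If $n=1$, let $P(\xi)=d\,\xi$. If $n\ge2$, write $\xi=(\zeta,\xi')\in\mathbb C\times\mathbb R^{n-2}$, choose distinct $t_j\in[0,1/4]$ with $t_1=0$, and let

$$P(\xi)=\Big(\prod_{j=1}^{|d|}(\zeta-t_j),\ \xi'\Big),$$

with $\bar\zeta$ in place of $\zeta$ if $d<0$. The components of $P$ are harmonic, and $P$ has degree $d$ on $S$. Its zeros $\xi_1=0,\dots,\xi_{|d|}$ are nondegenerate and have norm at most $1/4$. Thus $\|P(\xi)\|\ge c_0\min_j\|\xi-\xi_j\|$ on the unit ball, for some $c_0>0$.

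Apply Lemma 3.2 to $g(p,\theta)=G(p,2\theta)$, and put

$$U(p,\xi)=\begin{cases}Q(p)P(\xi),&\|\xi\|\le1,\\ H(p,\|\xi\|-1,\xi/\|\xi\|),&1\le\|\xi\|\le2,\\ G(p,\xi),&2\le\|\xi\|\le4.\end{cases}$$

This function is bounded and uniform, and $\|U\|\ge c_1>0$ for $\|\xi\|\ge1/2$. For kernels $\Phi_1,\Phi_2$ and $0<\eta<1/2$, let

$$V(p,\xi)=\iint U(p+\eta\rho u,\xi+\eta v)\Phi_1(u)\Phi_2(v)\,du\,dv,$$

where $p$ is near $(\bar z,0)$ and $\|\xi\|\le7/2$. By the mean value property of harmonic functions, $V(p,\xi)=Q_\eta(p)P(\xi)$ for $\|\xi\|\le1/2$, where $Q_\eta$ is the corresponding average of $Q$. By uniformity, we can fix $\eta$ so that

$$\|Q_\eta-Q\|\le1/2,\qquad\|V-U\|\le\min(c,c_1)/2. \tag{6}$$

Consequently, for some $c_2>0$,

$$V(p,\xi_j)=0,\qquad\|V(p,\xi)\|\ge c_2\min_j\|\xi-\xi_j\|\quad\text{for }\|\xi\|\le2. \tag{7}$$

Differentiating the rescaled kernels shows that $V$ is $C^\infty$, and that each derivative of order $k$ in $p$ and of any order in $\xi$ is $O(\rho^{-k})$.

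Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ for $\|\xi\|\le2$ and to $0$ for $\|\xi\|\ge3$. Set $\hat F(\cdot,\cdot,0)=F$ and, for $\epsilon\ne0$,

$$\hat F(y,z,\epsilon)=\chi(\xi)\,\rho V(p,\xi)+(1-\chi(\xi))F^0(y,z,\epsilon),\qquad\xi=(y-w)/\rho. \tag{8}$$

Where $\|\xi\|\le3$, the first derivatives of $\xi$ are $O(1/|\epsilon|)$, while $\rho V$ and $F^0$ are $O(|\epsilon|)$ and have bounded first derivatives. Hence $\hat F$ is continuous at $\epsilon=0$ and has a bounded continuous Jacobian elsewhere. It is therefore a smoothing.

Part (a). Put $a_j=\kappa\xi_j$. For $\|\xi\|\le2$, use (7). For $\|\xi\|\ge2$, (5) and (6) show that $\hat F$ is within $c\rho/2$ of $F(y(z)+\rho\xi,z)$. Thus

$$\|\hat F\|\ge c\rho(\|\xi\|-1/2)\ge(3c/4)\|y-w\|.$$

For $\epsilon=0$, use the stability of $F$.

Part (b) holds with $R=3\kappa$.

Part (c). If $w$ is regular, the derivatives of $\xi$ of order $k$ are $O(|\epsilon|^{-k})$ where $\|\xi\|\le3$. The chain and product rules applied to (8) give the required bounds. □

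The number of branches is optimal: a map of degree $d$ whose zeros are nondegenerate has at least $|d|$ of them. The case $|d|=1$ gives our main result.

**Theorem 3.3.** Let $F$ be as in (1), with $F(\bar y,\bar z)=0$. The following are equivalent:

(a) $F$ is stable with index $\pm1$;

(b) $F$ has a stable smoothing;

(c) $F$ has a regular stable smoothing such that, for all $z$ near $\bar z$,

$$\partial y(z)=\pi_z\partial\hat y(z,0)=\operatorname{conv}\mathcal A(z);$$

(d) $F$ has a stable smoothing such that, for all $z$ near $\bar z$,

$$\partial y(z)=\pi_z\partial_B\hat y(z,0)=\mathcal A(z).$$

When these conditions hold, the mappings $z\mapsto\pi_z\partial\hat y(z,0)$ that arise from stable smoothings are, near $\bar z$, exactly the mappings $\Gamma$ of Proposition 3.1.

**Proof.** Each of (c) and (d) implies (b), and (b) implies (a) by Theorem 3.1.

Assume (a). By Theorem 3.2, every smoothing $w$ of $y(\cdot)$ is the solution $\hat y$ of a stable smoothing. By Theorem 3.1, $\mathcal A=\mathcal Lw$. Taking integral smoothings for $F^0$ and $w$ gives (c). Taking $w$ from Proposition 3.1 realizes each $\Gamma$, and the choice $\Gamma=\partial y$ gives (d).

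Conversely, $\pi_z\partial\hat y(\cdot,0)$ has compact graph and convex values, and it contains $\partial y$ by Theorem 3.1. □

Under the nonsingularity hypothesis of Ref. 1, a simpler construction is available, and it stays within the class of smoothings considered there.

**Proposition 3.2.** Let $\pi_y\partial F(\bar y,\bar z)$ be nonsingular. Let $F^0$ be the integral smoothing of $F$, let $w$ be a consistent smoothing of $y(\cdot)$, and let $\chi$ be as in (8). Then

$$\hat F(y,z,\epsilon)=F^0(y,z,\epsilon)-\chi\big((y-w)/\sqrt{|\epsilon|}\big)\,F^0(w,z,\epsilon),\qquad\epsilon\ne0,$$

defines a strict smoothing with $\pi_y\partial\hat F(\bar y,\bar z,0)=\pi_y\partial F(\bar y,\bar z)$ and $\hat y=w$.

**Proof.** The function $e(z,\epsilon)=F^0(w(z,\epsilon),z,\epsilon)$ is Lipschitz and $O(|\epsilon|)$. The cutoff factor has derivatives $O(|\epsilon|^{-1/2})$ in $(y,z)$ and $O(|\epsilon|^{-1})$ in $\epsilon$. Thus $\hat F$ is a smoothing, and

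$$\nabla_{(y,z)}\hat F=\nabla_{(y,z)}F^0-\chi\,[0,\nabla_ze]+O(|\epsilon|^{1/2}).$$

Lemma 2.1 gives the equality of the projections. So $\hat F$ is stable, as is $F^0$. Since $\hat F(w,z,\epsilon)=0$, we have $\hat y=w$.

Near a point $(y,z,0)$ with $y\ne y(z)$, we have $\hat F=F^0$, so strictness holds there. Suppose that $\partial F(y(z),z)=\{[M,N]\}$. Theorem 3.1, applied to $F^0$, gives $\partial y(z)=\{-M^{-1}N\}$. Hence $\nabla_ze$ tends to $M(-M^{-1}N)+N=0$ at $(z,0)$, and strictness follows. □

By (3), one may take $w(z,\epsilon)=\int y^0(z-\epsilon u,\epsilon^2)\Phi(u)\,du$, where $y^0$ solves $F^0=0$. Only smooth equations then have to be solved. Without nonsingularity, strictness can be impossible.

**Example 3.1.** Let $n=4$ and $m=2$, and let $X$ be as in Lemma 3.2 with $d=1$. Since $S=S^3$ is a group, the evaluation fibration is a product, and $\pi_2(X)=\pi_5(S^3)=\mathbb Z/2$. Represent the nonzero class by a smooth $\gamma:\mathbb R^2\times S\to S$ with $\gamma(u,\theta)=\theta$ for $\|u\|\ge1$. Put

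$$F(y,z)=\|y\|\,\gamma(z/\|y\|,\,y/\|y\|),\qquad F(0,z)=0.$$

Then $F=y$ for $\|y\|\le\|z\|$. The function $F$ is positively homogeneous and smooth off the origin, hence Lipschitz. It is stable at the origin with index $1$.

Suppose that $\hat F$ is a strict stable smoothing. Fix a small $r>0$. By strictness, $\nabla_y\hat F\to I$ uniformly on $\{\|y\|\le r/2,\ \|z\|=r\}$ as $\epsilon\downarrow0$. For small $\epsilon>0$, consider

$$\gamma_s(z)(\theta)=s^{-1}\hat F(\hat y(z,\epsilon)+s\theta,z,\epsilon),\qquad\|z\|\le r,\quad0<s\le r/4,$$

and let $\gamma_0(z)=\nabla_y\hat F(\hat y(z,\epsilon),z,\epsilon)$. This is a homotopy of disks in $X$ whose boundaries stay in the convex set $\mathcal B$ of maps within $1/2$ of the identity.

The disk $\gamma_{r/4}$ is uniformly close to $z\mapsto\gamma(4z/r,\cdot)$, so it is nontrivial in $\pi_2(X,\mathcal B)\cong\pi_2(X)$. The disk $\gamma_0$ consists of nonsingular matrices, so it is trivial because $\pi_2(GL_4(\mathbb R))=0$. This is a contradiction.

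## 4. Consistent Implicit Smoothing and Piecewise Smooth Functions

We first compare Theorem 3.3(d) with Theorem 4.2 of Ref. 1. The latter assumes that $F$ is piecewise smooth and that $\pi_{(y,z)}\partial_B\hat F(y,z,0)=\partial_BF(y,z)$, and concludes that $\pi_z\partial_B\hat y(z,0)=\partial_By(z)$. A piecewise smooth function has finite B-subdifferentials. By Lemma 2.1(c), the assumption holds only where $F$ is strictly differentiable, and the conclusion only where $y(\cdot)$ is. At a kink, $\partial_By$ must therefore be replaced by a larger set, as it is in Theorem 3.3(d).

If $F^0$ is consistent, the smoothing of Theorem 3.2 is consistent off the solution set of (1). We now ask whether exactness is compatible with consistency everywhere.

**Theorem 4.1.** Consider systems (1) with $\pi_y\partial F(\bar y,\bar z)$ nonsingular, so that every consistent smoothing is stable.

(a) If $n=1$, then $F$ has a consistent smoothing for which $\hat y$ is consistent.

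(b) If $n,m\ge2$, there is such a system, with $F$ piecewise linear, for which no smoothing makes both $\hat F$ and $\hat y$ consistent.

**Proof.** Part (a). We may assume that $\pi_y\partial F(\bar y,\bar z)\subset(0,\infty)$. Let $\tilde y(t,z)$ be the Lipschitz local solution of $F(y,z)=t$. The map

$$\Theta[M,N]=[1/M,-N/M]$$

is a projective involution of the half-space $M>0$, so it preserves convex hulls. The points of differentiability of $F$ and $\tilde y$ correspond, and $\nabla\tilde y=\Theta\nabla F$ there. Hence $\partial\tilde y=\Theta\,\partial F$ at corresponding points.

For kernels $\Phi_1,\Phi_2$, let

$$v(t,z,\epsilon)=\iint\tilde y(t-\epsilon^2s,z-\epsilon u)\Phi_1(s)\Phi_2(u)\,ds\,du.$$

As in Example 2.1, $v$ is a consistent smoothing of $\tilde y$, and its derivative in $t$ is bounded below by a positive constant. Solving $v(t,z,\epsilon)=y$ for $t$ therefore defines a smoothing $t=\hat F(y,z,\epsilon)$ of $F$. Since $\nabla_{(y,z)}\hat F=\Theta\nabla_{(t,z)}v$, it is consistent. Its solution $\hat y(z,\epsilon)=v(0,z,\epsilon)$ is consistent by (3).

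Part (b). Let first $n=m=2$, and let $F(y,z)=G(y)-z$, where

$$G(y)=\begin{pmatrix}y_1+\max\{0,\min(y_1,y_1+2y_2)\}\\ 2y_2+\max\{0,\min(y_2,y_2+2y_1)\}\end{pmatrix}.$$

The rays through $(2,-1)$, $(1,0)$, $(0,1)$, and $(-1,2)$ cut the plane into four sectors. On these, in cyclic order, $G$ is given by

$$A_0=\begin{pmatrix}1&0\\0&2\end{pmatrix},\quad A_1=\begin{pmatrix}2&2\\0&2\end{pmatrix},\quad A_2=\begin{pmatrix}2&0\\0&3\end{pmatrix},\quad A_3=\begin{pmatrix}1&0\\2&3\end{pmatrix}.$$

Their symmetric parts are positive definite, so $\partial G(0)$ is nonsingular and $G$ is a homeomorphism. The implicit function $G^{-1}$ is given by $A_i^{-1}$ on closed sectors $\Sigma_i$, again in cyclic order.

The $A_i$ are linearly independent, and the adjugate is a linear isomorphism on $2\times2$ matrices. Hence the $A_i^{-1}$ form a basis. For a convex combination $A=\sum\lambda_iA_i$, direct calculation gives

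$$A^{-1}=\sum_i\frac{\lambda_i\det A_i}{\det A}A_i^{-1},\qquad\det A=\sum_i\lambda_i\det A_i-\lambda_0\lambda_2-3\lambda_1\lambda_3. \tag{9}$$

Suppose that $\hat F$ and $\hat y$ are both consistent near the origin. Write

$$\nabla_z\hat y(z,\epsilon)=\sum_i\mu_i(z,\epsilon)A_i^{-1},\qquad E=(\mu_0-\mu_2,\ \mu_1-\mu_3).$$

Let $\mu^*$ be a limit of $\mu$ at $(0,0)$. Consistency of $\hat y$ shows that $\mu^*$ is a probability vector. Consistency of $\hat F$ shows that $\sum\mu_i^*A_i^{-1}=A^{-1}$ for a convex combination $A$. By (9), $\sum\mu^*_i=1$ forces $\lambda_0\lambda_2=\lambda_1\lambda_3=0$, so $\mu_0^*\mu_2^*=\mu_1^*\mu_3^*=0$. The corresponding limit of $E$ is therefore nonzero. Hence, for some small $r>0$,

$$E(z,\epsilon)\ne0\quad\text{for }\|z\|\le r,\quad 0<\epsilon\le r. \tag{10}$$

We have $E=\sum\mu_iv_i$, where $v_0,\dots,v_3$ are $(1,0),(0,1),(-1,0),(0,-1)$. Let $h$ be a homeomorphism from the circle $\|z\|=r$ to the unit circle that maps the arc in $\Sigma_i$ onto the quarter circle centered at $v_i$.

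At a point $z$ of the first circle, consistency of $\hat y$ shows that every limit of $\mu$ is a probability vector supported on $\{i:z\in\Sigma_i\}$. For these indices, $v_i^Th(z)\ge1/\sqrt2$. By compactness, $E^Th>0$ on the whole circle for small $\epsilon$. Thus $E(\cdot,\epsilon)$ has winding number $\pm1$, which contradicts (10).

For larger $n$ and $m$, append the equations $y_i=0$, $i>2$, and let $F$ be independent of $z_j$, $j>2$. Apply the same argument to the leading $2\times2$ block of $\nabla_z\hat y$ on the $(z_1,z_2)$-plane. □

Every piece of this system is active on an open part of the solution set, so essential index consistency does not remove the obstruction. It was known that inversion need not preserve Clarke Jacobians (Ref. 2). Part (b) shows that no choice of consistent smoothing avoids the discrepancy. We leave the case $m=1<n$ open.

## 5. Application to Optimization with Lipschitz Equality Constraints

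Let $f$ be continuously differentiable, and consider the minimization of $f(y,z)$ subject to (1). The generalized Karush-Kuhn-Tucker (GKKT) condition of the implicit program $\min_zf(y(z),z)$ is

$$0\in\nabla_zf(y(z),z)+\partial y(z)^T\nabla_yf(y(z),z). \tag{11}$$

**5.1. Smoothed Programs.** Consider points $(y_k,z_k)$, multipliers $\lambda_k$, and parameters $0\ne\epsilon_k\to0$ that satisfy the KKT conditions of the smoothed program approximately:

$$\hat F(y_k,z_k,\epsilon_k)=o(|\epsilon_k|),\qquad\nabla f(y_k,z_k)+\nabla_{(y,z)}\hat F(y_k,z_k,\epsilon_k)^T\lambda_k\to0. \tag{12}$$

**Proposition 5.1.** Let $F$ be stable with nonzero index. There are a regular smoothing $\hat F$ and a neighborhood $\mathcal N$ of $(\bar y,\bar z)$, both independent of $f$, with the following property. If (12) holds and $(y_k,z_k)\to(y^*,z^*)\in\mathcal N$, then $\{\lambda_k\}$ is bounded, $y^*=y(z^*)$, and $z^*$ satisfies (11).

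**Proof.** Apply Theorem 3.2 with integral smoothings $F^0$ and $w$. By the error bound, $y_k$ is within $o(|\epsilon_k|)$ of some $w_j(z_k,\epsilon_k)$. In particular, $y^*=y(z^*)$.

Let $[M_k,N_k]$ be the Jacobian of $\hat F$ in $(y,z)$ at that solution. Second derivatives are $O(1/|\epsilon_k|)$, so it differs by $o(1)$ from the Jacobian in (12). Moreover,

$$\|M_k^{-1}\|\le1/c',\qquad-M_k^{-1}N_k=\nabla_zw(z_k,\epsilon_k).$$

The $y$-component of (12) shows that $\lambda_k$ is bounded and equals $-M_k^{-T}\nabla_yf+o(1)$. The $z$-component then gives $\nabla_zf+\nabla_zw(z_k,\epsilon_k)^T\nabla_yf\to0$. Consistency of $w$ yields (11). □

**5.2. Consistent Smoothing of Complementarity Constraints.** For the following linear complementarity system, no consistent smoothing has the property in Proposition 5.1.

**Example 5.1.** Let $n=5$, $m=2$, and

$$F(y,z)=y-\big(\max(z_1,0),\ \max(z_2,0),\ \max(y_1,z_2),\ \max(z_1,y_2),\ \max(y_1,y_2)\big)^T.$$

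Then $y_3(z)=y_4(z)=y_5(z)=\max(z_1,z_2,0)$. Let $\hat F$ be any smoothing whose components are consistent smoothings of the components of $F$; this includes every consistent smoothing. The matrices in $\pi_y\partial\hat F(0,0,0)$ are unit lower triangular, so $\hat F$ is stable.

The function $y_5(z)-(z_1+z_2)/3$ has a strict minimum at $0$. Hence, for $\epsilon_k\downarrow0$, the functions $\hat y_5(z,\epsilon_k)-(z_1+z_2)/3$ have local minimizers $z^k\to0$. Along a subsequence, $\nabla_z\hat y(z^k,\epsilon_k)$ converges to a matrix with rows $T_1,\dots,T_5$, where $T_5=(1/3,1/3)$. Differentiating (2) and passing to the limit gives $s,t,\alpha,\beta,\gamma\in[0,1]$ such that

$$T_1=(s,0),\quad T_2=(0,t),\quad T_3=(\alpha s,1-\alpha),\quad T_4=(1-\beta,\beta t),\quad T_5=(\gamma s,(1-\gamma)t).$$

If $T_3=T_4=T_5$, then $\alpha=\beta=2/3$ and $s=t=1/2$. The entries of $T_5$ would sum to $1/2$, which is false. Thus $q=T_i-T_5\ne0$ for $i=3$ or $i=4$.

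Take $f(y,z)=y_i-y_5-qz$. The points $(\hat y(z^k,\epsilon_k),z^k)$ satisfy (12) with $\lambda_k=-(\nabla_y\hat F)^{-T}\nabla_yf$. However, $f(y(z),z)=-qz$ has no stationary point.

**5.3. Overview.** The results can be summarized as follows.

(i) A stable smoothing exists exactly when $F$ is stable with index $\pm1$, and it can then be chosen to recover $\partial y$ exactly.

(ii) If $F$ is stable with nonzero index, one smoothing leads from (12) to the GKKT condition of the implicit program for every smooth objective.

(iii) In general, a smoothing with the property in (ii) cannot also be consistent for $F$, even when $F$ is piecewise linear and satisfies Clarke's condition.
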